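# The ascent slope determines the local convergence of sequential quadratic programming for upper-$\mathcal C^2$ objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local convergence of line search sequential quadratic programming (SQP) for upper-$\mathcal C^2$ objectives is known under a Kurdyka–Łojasiewicz (KL) assumption on a lifted potential function. We ask which property of the problem itself decides the rate. Under linear independence of the active constraint gradients, the answer is a Łojasiewicz inequality for the steepest rate of *ascent* along the active constraints. This inequality gives convergence and rates without unit steps. It is also necessary for the underlying descent estimate to hold however the objective is extended off the feasible set. Neither of the two obvious KL assumptions is exact. The potential can have exponent arbitrarily close to one on problems that SQP solves at a linear rate. The KL property of the objective suffices for almost every feasible starting point under affine equality constraints, but not under a single quadratic one. We construct problems whose merit function satisfies the Polyak–Łojasiewicz inequality, together with open sets of starting points from which SQP converges sublinearly, converges to a nonoptimal point, or does not converge.

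## 1. Introduction

This paper concerns the nonsmooth program

$$\min_x\ f(x)\quad\text{subject to}\quad c_i(x)=0\ (i\in\mathcal E),\qquad c_i(x)\ge 0\ (i\in\mathcal I),\tag{1.1}$$

with finitely many $C^2$ constraints, feasible set $\Omega$, and an upper-$\mathcal C^2$ objective. Locally, such an objective is a minimum of smooth functions. Regularized recourse functions of two-stage programs are a standard example.

Wang and Petra [16] solve (1.1) by an SQP method that uses an arbitrary Clarke subgradient and a line search on the $\ell_1$ merit function. They note that a KL assumption on the merit function would be attractive. Their analysis uses instead a potential in three vector variables, of the kind found in [14, 17], and conditions that force unit steps. This raises two questions. Is the potential only a device of the proof? And which property of (1.1) actually governs the rate?

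The ordinary KL inequality bounds from below how fast one can descend. We show that the relevant quantity is how fast one can ascend. For $x\in\Omega$, let $s(x)$ be the largest directional derivative of $f$ over vectors of norm at most one tangent to all active constraints. The condition is

$$s(x)\ \ge\ a\,[f(x)-f(\bar x)]_+^{\alpha}\qquad\text{for }x\in\Omega\text{ near }\bar x .$$

Our main results are the following.

1. Under the linear independence constraint qualification (LICQ), this inequality is equivalent to the descent estimate of order $\alpha$ for SQP, over all objectives that agree with $f$ on $\Omega$. For equality constraints and $\alpha=1/2$, it is equivalent to uniform linear convergence (Theorem 5.3).
2. The KL exponent of the potential gives rates without unit steps (Proposition 4.3), but it can be far too pessimistic (Example 6.1).
3. The KL property of the merit function is insufficient. With one quadratic constraint, any nonstationary Clarke subgradient trajectory can be reproduced by SQP from an open set of starting points, with the objective smooth near every iterate (Theorems 5.7 and 5.8).

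The third phenomenon is caused by infeasibility. The iterates stay slightly outside $\Omega$, where they can follow a branch of the minimum that has no effect on the objective on $\Omega$.

Without constraints, $s(x)=\operatorname{dist}(0,\bar\partial f(x))$, and our condition is the Clarke form of the KL inequality [5]. That form is a known sufficient condition in difference-of-convex programming [3]. Descent methods for upper-$\mathcal C^2$ functions over submanifolds are studied in [12], and SQP for smooth tame data with a large proximal term in [6]. For smooth unconstrained problems, the Polyak–Łojasiewicz (PL) inequality is known to be necessary for linear convergence [1]. To our knowledge, neither an exact condition for the infeasible nonsmooth method nor the failure of the merit function assumption has been shown before.

Several ideas are borrowed. Lemma 5.1 is a Brøndsted–Rockafellar argument [7] in the spirit of [9], where the models are accurate from both sides; ours are only upper bounds. Backward gradient steps are used in [10], null sets are pulled back along the iteration in [13], and Example 6.4 adapts the classical spiral valley [2].

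Section 2 fixes notation and Section 3 describes the SQP step. Section 4 introduces the ascent inequality and treats the potential. Section 5 contains the main results, and Section 6 the examples.

## 2. Background and notations

We write $\|\cdot\|$ for the Euclidean norm, $[a]_+=\max\{a,0\}$ and $[a]^-=[-a]_+$. The Clarke and limiting subdifferentials are $\bar\partial$ and $\partial$, and $i_S$ is the indicator of a set $S$.

We use the following standard facts [15, Chapter 10]. On each compact convex set, an upper-$\mathcal C^2$ function $f$ is Lipschitz and $\frac\rho2\|\cdot\|^2-f$ is convex for some $\rho\ge0$. At interior points $x$ of that set, and for $x'$ in it,

$$f(x')\le f(x)+g^T(x'-x)+\tfrac\rho2\|x'-x\|^2\quad(g\in\bar\partial f(x)),\qquad f'(x;w)=\min_{g\in\bar\partial f(x)}g^Tw.\tag{2.1}$$

The Clarke sum rule holds with equality for such functions. An *extension* of $f$ is an upper-$\mathcal C^2$ function on $\mathbb R^n$ that equals $f$ on $\Omega$.

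For $x\in\Omega$, let $\mathcal A(x)=\{i:c_i(x)=0\}$, and put

$$N(x)=\operatorname{span}\{\nabla c_i(x):i\in\mathcal A(x)\},\qquad T(x)=N(x)^\perp .$$

LICQ means that these gradients are linearly independent. For an index set $W\supseteq\mathcal E$, let $\Omega_W=\{x\in\Omega:c_i(x)=0,\ i\in W\}$.

A function $G$ has *KL exponent* $\alpha$ at $\bar z$ if, for some $a>0$,
$$\operatorname{dist}(0,\partial G(z))\ge a(G(z)-G(\bar z))^\alpha$$
whenever $z$ is near $\bar z$ and $G(z)-G(\bar z)$ is small and positive. Throughout, $\alpha\in[\frac12,1)$. The letter $C$ denotes constants that may depend on the problem and the parameters, but not on the particular step.

## 3. The nonsmooth SQP step

**Assumption 3.1.** The function $f$ is upper-$\mathcal C^2$ on $\mathbb R^n$, and each $c_i$ is $C^2$. Parameters $0<b\le\bar b$, $\theta>\gamma>0$ and $\eta,\tau\in(0,1)$ are fixed.

### 3.1. Step description

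Define the violation, the merit function and the linearized constraints by

$$v=\sum_{i\in\mathcal E}|c_i|+\sum_{i\in\mathcal I}[c_i]^-,\qquad \phi=f+\theta v,\qquad \bar c_i(x',x)=c_i(x)+\nabla c_i(x)^T(x'-x).$$

A *step* from $x$ uses any $g\in\bar\partial f(x)$ and any symmetric $B$ with $bI\preceq B\preceq\bar bI$. The direction $d$ and the multiplier $\lambda$ satisfy

$$\begin{gathered}g+Bd=\sum_i\lambda_i\nabla c_i(x),\qquad\|\lambda\|_\infty\le\theta-\gamma,\\ \bar c_i(x+d,x)=0\ \ (i\in\mathcal E),\qquad 0\le\lambda_i\perp\bar c_i(x+d,x)\ge0\ \ (i\in\mathcal I).\end{gathered}\tag{3.1}$$

The next point is $x+td$, where $t$ is the largest element of $\{1,\tau,\tau^2,\dots\}$ such that

$$\delta:=\phi(x)-\phi(x+td)\ge\tfrac\eta2\,t\,d^TBd.\tag{3.2}$$

These are the iterations of the algorithm of [16] in which the penalty parameter is not increased; its slack variables then vanish. A *run* is a bounded sequence of consecutive steps. Thus a bounded sequence generated by that algorithm, with finitely many penalty increases, is eventually a run.

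**Lemma 3.2.** For steps starting in a bounded set,
$$\|d\|^2\le C\delta,\qquad \phi(x)-C\delta\le f(x)+g^Td\le\phi(x),\qquad f(x+d)\ge\phi(x)-C\delta .$$

*Proof.* By (3.1), the directions are bounded, and
$$\pi:=\theta v(x)-g^Td=d^TBd+\theta v(x)+\sum_i\lambda_ic_i(x)\ge d^TBd.\tag{3.3}$$
Convexity of the linearized violation gives $v(x+t'd)\le(1-t')v(x)+Ct'^2\|d\|^2$ for $t'\in[0,1]$. Together with (2.1), this yields
$$\phi(x+t'd)\le\phi(x)-t'\pi+\Lambda t'^2\|d\|^2,\tag{3.4}$$
where $\Lambda$ depends only on $\theta$, $\rho$ and the curvature of the constraints.

Every $t'$ with $\Lambda t'\le b/2$ passes the test (3.2), so $t$ is bounded away from zero. Hence $\|d\|^2\le C\delta$, and (3.4) gives $\pi\le C\delta$. The second claim follows from $f(x)+g^Td=\phi(x)-\pi$.

If the unit step is accepted, then $\phi(x)-\phi(x+d)=\delta$. If it is rejected, this difference is less than $\frac\eta2d^TBd\le C\delta$. Since $v(x+d)\le C\|d\|^2$, the third claim follows. ∎

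The third estimate depends on the line search trying $t=1$ first. It substitutes for a lower model of $f$, which upper-$\mathcal C^2$ functions do not have.

### 3.2. Convergence under a descent inequality

**Definition 3.3.** The *descent inequality* $(D_\alpha)$ holds at $\bar x\in\Omega$ if, for some $a>0$, every step starting near $\bar x$ satisfies
$$\delta\ge a\,[\phi(x)-f(\bar x)]_+^{2\alpha}.$$

For $\alpha=\frac12$, this says that every step reduces a positive merit gap by a fixed factor. Its consequences follow by the standard argument of [4].

**Theorem 3.4.** Every accumulation point $\bar x$ of a run is a Karush–Kuhn–Tucker (KKT) point. If $(D_\alpha)$ holds at $\bar x$, then the run has finite length and converges to $\bar x$. The convergence is R-linear for $\alpha=\frac12$, and otherwise
$$\|x_k-\bar x\|=O\big(k^{-(1-\alpha)/(2\alpha-1)}\big).$$

*Proof.* The merit values decrease and are bounded, so $\delta_k\to0$ and $d_k\to0$. Passing to the limit in (3.1) gives the KKT conditions. In particular, $e_k=\phi(x_k)-f(\bar x)$ decreases to zero. If some $e_k$ vanishes, the run is constant from then on. Otherwise, whenever $x_k$ is near $\bar x$,
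$$\|x_{k+1}-x_k\|\le C\sqrt{\delta_k}\le C\delta_ke_k^{-\alpha}\le C\big(e_k^{1-\alpha}-e_{k+1}^{1-\alpha}\big).$$
Sum this from an index at which $\|x_k-\bar x\|$ and $e_k$ are both small. By induction, the run stays near $\bar x$ and has finite length, and $\|x_k-\bar x\|\le Ce_k^{1-\alpha}$. Finally, $e_k-e_{k+1}\ge ae_k^{2\alpha}$ gives geometric decay for $\alpha=\frac12$ and $e_k=O(k^{-1/(2\alpha-1)})$ for $\alpha>\frac12$. ∎

## 4. Upper-$\mathcal C^2$ functions and the ascent inequality

**Definition 4.1.** The *ascent slope* at $x\in\Omega$ is
$$s(x)=\max_{w\in T(x),\ \|w\|\le1}f'(x;w)=\operatorname{dist}\big(\bar\partial f(x),N(x)\big).\tag{4.1}$$
The *ascent inequality* $(A_\alpha)$ holds at $\bar x\in\Omega$ if, for some $a>0$ and all $x\in\Omega$ near $\bar x$,
$$s(x)\ge a\,[f(x)-f(\bar x)]_+^\alpha .$$

The two expressions in (4.1) agree by (2.1) and the minimax theorem. Under LICQ, each $w\in T(x)$ is the velocity of a feasible curve. Hence all extensions of $f$ have the same ascent slope.

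Since $-f'(x;-w)\ge f'(x;w)$, the rate of descent is at least $s(x)$. Under LICQ, $(A_\alpha)$ therefore implies that $f+i_\Omega$ has KL exponent $\alpha$. The converse can fail on a ridge, where descent is steep and ascent is slow.

At strict minimizers of tame problems, the ascent inequality follows from growth. The argument is the usual one by curve selection; see [11] for the relation between growth and ordinary KL exponents.

**Proposition 4.2.** Let $f$ and the $c_i$ be subanalytic. Suppose that $f(x)\ge f(\bar x)+a\|x-\bar x\|^p$ on $\Omega$ near $\bar x$, where $a>0$ and $p\ge2$. Then $(A_{1-1/p})$ holds at $\bar x$.

*Proof.* It suffices to show that $2s(x)\|x-\bar x\|\ge f(x)-f(\bar x)$ on $\Omega$ near $\bar x$. Suppose not. Curve selection [8] gives a subanalytic $C^1$ curve $x(r)$ of violating points with constant active set and $\|x(r)-\bar x\|=r$. Then $x'(r)\in T(x(r))$ and $\|x'(r)\|\to1$.

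The positive function $e(r)=f(x(r))-f(\bar x)$ has a Puiseux expansion with leading exponent $\beta$, and $\beta\ge1$ because $f$ is Lipschitz. Therefore
$$(\beta+o(1))\,e(r)=re'(r)\le r\,s(x(r))\|x'(r)\|,$$
which is a contradiction. ∎

We next recall the potential of [16]. Let $D$ be compact and convex with $\bar x$ in its interior. For $\sigma\ge\rho$ and $l>0$, put $F=\frac\sigma2\|\cdot\|^2-f+i_D$ and

$$L(x,y,w)=-y^Tx+F^*(y)+\tfrac\sigma2\|x\|^2+\tfrac l2\|x-w\|^2+i_{\bar C}(x,w).$$

Here $F^*$ is the convex conjugate, and $(x,w)\in\bar C$ means that $x$ satisfies the constraints linearized at $w$.

Let $u\in\operatorname{int}D$, $g\in\bar\partial f(u)$, $y=\sigma u-g$ and $(x,w)\in\bar C$. Fenchel's equality gives

$$L(x,y,w)=f(u)+g^T(x-u)+\tfrac\sigma2\|x-u\|^2+\tfrac l2\|x-w\|^2.\tag{4.2}$$

If also $0\le\lambda_i\perp\bar c_i(x,w)$ for $i\in\mathcal I$, the sum rule for regular subgradients gives

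$$\begin{pmatrix}g+\sigma(x-u)+l(x-w)-\sum_i\lambda_i\nabla c_i(w)\\ u-x\\ -l(x-w)-\sum_i\lambda_i\nabla^2c_i(w)(x-w)\end{pmatrix}\in\partial L(x,y,w).\tag{4.3}$$

**Proposition 4.3.** Let $\bar x\in\Omega$. If $L$ has KL exponent $\alpha$ at every point of $K=\{\bar x\}\times\partial F(\bar x)\times\{\bar x\}$, then $(D_\alpha)$ holds at $\bar x$ for every choice of parameters.

*Proof.* The set $K$ is compact and $L=f(\bar x)$ on it, so one KL inequality is valid near all of $K$. Take a step from a point $x$ near $\bar x$. If $\delta$ exceeds a fixed positive number, there is nothing to prove. Otherwise $z=(x+d,\sigma x-g,x)$ is near $K$, and $L(z)$ is near $f(\bar x)$.

By (4.2), (4.3) and Lemma 3.2,
$$L(z)\ge\phi(x)-C\delta,\qquad\operatorname{dist}(0,\partial L(z))\le C\sqrt\delta.$$
Hence $\phi(x)-f(\bar x)\le C\delta^{1/(2\alpha)}+C\delta\le C\delta^{1/(2\alpha)}$. ∎

Combined with Theorem 3.4, this gives the rates of [16] without any relation between $b$ and the constants $\rho,\sigma,l,\theta$.

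## 5. Local convergence analysis

### 5.1. An exact condition

In this subsection, LICQ holds at $\bar x\in\Omega$. The next two lemmas show that the decrease achieved by a step and the squared ascent slope control each other, up to a small change of base point.

**Lemma 5.1.** For every step with $x$ near $\bar x$ and $\delta$ small, there is a point $x'\in\Omega$ such that
$$\|x'-x\|\le C\sqrt\delta,\qquad s(x')\le C\sqrt\delta,\qquad f(x')\ge\phi(x)-C\delta .$$

*Proof.* Let $W=\mathcal E\cup\{i\in\mathcal I:\lambda_i>0\}$. By (3.1) and Lemma 3.2, we have $|c_i(x+d)|\le C\delta$ for $i\in W$, and $c_i(x+d)\ge-C\delta$ for the other indices. In particular, $W\subseteq\mathcal A(\bar x)$. By LICQ and the inverse function theorem, some $\hat x\in\Omega_W$ satisfies $\|\hat x-x-d\|\le C\delta$.

Define
$$q(z)=f(x)+g^T(z-x)+(\tfrac\rho2+1)\|z-x\|^2 .$$
By (2.1), $q-f\ge\|\cdot-x\|^2$ on a fixed closed ball around $\bar x$. Lemma 3.2 and Lipschitz continuity give
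$$f(\hat x)\ge\phi(x)-C\delta,\qquad q(\hat x)-f(\hat x)\le C\delta .$$

Let $x'$ minimize $q-f$ over the points of $\Omega_W$ in that ball. Then $q(x')-f(x')\le C\delta$, so $\|x'-x\|\le C\sqrt\delta$ and $x'$ is interior to the ball. The multiplier rule gives
$$\nabla q(x')\in\bar\partial f(x')+N(x').$$
On the other hand, (3.1) gives
$$\nabla q(x')=\sum_{i\in W}\lambda_i\nabla c_i(x')+O(\sqrt\delta).$$
Since $W\subseteq\mathcal A(x')$, we obtain $s(x')\le C\sqrt\delta$.

For $i\in W$, the function $c_i$ vanishes at $x'$ and at $\hat x$, and both points lie within $C\sqrt\delta$ of $x$. Thus $\nabla c_i(x)^T(x'-\hat x)=O(\delta)$. By (3.1), $q(x')-q(\hat x)=O(\delta)$. Consequently
$$f(x')\ge q(x')-C\delta\ge f(\hat x)-C\delta\ge\phi(x)-C\delta.\qquad∎$$

For the converse, we use the extension
$$f^\kappa=f-\kappa\sum_{i\in\mathcal I}[c_i]^-.$$
At a feasible point $x$, its Clarke subdifferential is $\bar\partial f(x)+\sum_{i\in\mathcal I\cap\mathcal A(x)}[0,\kappa]\nabla c_i(x)$. If $\mathcal I=\emptyset$, then $f^\kappa=f$.

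**Lemma 5.2.** There is $\kappa_0$ with the following property. Fix $\kappa,\,b,\,\theta-\gamma\ge\kappa_0$. For every $x\in\Omega$ near $\bar x$ with $r=s(x)$ small, there is a step for the objective $f^\kappa$, with $B=bI$, that starts at a point $x_0\in\Omega$ and satisfies
$$\|x_0-x\|\le Cr,\qquad f(x_0)\ge f(x),\qquad\delta\le Cr^2 .$$

*Proof.* We construct a step that ends close to $x$. Work in a fixed small closed ball around $\bar x$, and let $W=\mathcal A(x)$. Below, $C_0$ is independent of $\kappa$, $b$ and $\theta$.

Some $g\in\bar\partial f(x)$ lies at distance $r$ from a combination of the gradients $\nabla c_i(x)$, $i\in W$. The coefficients are bounded by LICQ. For $z\in\Omega_W$ and $i\in W$, we have $\nabla c_i(x)^T(z-x)=O(\|z-x\|^2)$. Hence (2.1) gives
$$f(z)\le f(x)+r\|z-x\|+C_0\|z-x\|^2\qquad(z\in\Omega_W).$$
Let $b\ge4C_0$, and let $x_0$ maximize $f-\frac b2\|\cdot-x\|^2$ over $\Omega_W$ in the ball. Comparison with $x$ yields
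$$\|x_0-x\|\le4r/b,\qquad0\le f(x_0)-f(x)\le8r^2/b.\tag{5.1}$$

The multiplier rule provides $g_0\in\bar\partial f(x_0)$ and coefficients $\nu_i$ such that
$$g_0+\sum_{i\in\mathcal A(x_0)}\nu_i\nabla c_i(x_0)=b(x_0-x),\qquad\nu_i\ge0\quad(i\notin W).$$
By LICQ and (5.1), we may assume $|\nu_i|\le C_0$. For $\kappa\ge C_0$, the vector
$$g_1=g_0+\sum_{i\in\mathcal I\cap\mathcal A(x_0)}[\nu_i]_+\nabla c_i(x_0)$$
belongs to $\bar\partial f^\kappa(x_0)$. It has the form
$$g_1=b(x_0-x)+\sum_{i\in W}\mu_i\nabla c_i(x_0),\qquad|\mu_i|\le C_0,\qquad\mu_i\ge0\quad(i\in W\cap\mathcal I).$$

Take the step from $x_0$ with the subgradient $g_1$. Let $P$ be the polyhedron defined by the constraints linearized at $x_0$, and put $\omega=-b^{-1}\sum_{i\in W}\mu_i\nabla c_i(x_0)$. Then $x_0+d$ is the projection of $x_0-g_1/b=x+\omega$ onto $P$.

Since $\bar c_i(x,x_0)=c_i(x)+O(r^2)$, LICQ gives a point $x''$ such that
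$$\|x''-x\|\le Cr^2,\qquad\bar c_i(x'',x_0)=c_i(x)\quad(i\in\mathcal A(\bar x)).$$
Then $x''\in P$, and $\omega$ is normal to $P$ at $x''$. Hence $x''+\omega$ projects to $x''$. Projection is nonexpansive, so
$$\|x_0+d-x\|\le Cr^2,\qquad\|d\|\le Cr.$$
By LICQ, the multiplier of the step is $\mu+O(r^2)$. It satisfies the bound in (3.1) if $\theta-\gamma\ge C_0+1$ and $r$ is small.

Finally, $f^\kappa$ is concave up to a quadratic. For every $t\in[0,1]$, the merit function therefore satisfies
$$\phi(x_0+td)\ge f^\kappa(x_0+td)\ge\min\{f^\kappa(x_0),f^\kappa(x_0+d)\}-C\|d\|^2\ge f(x)-Cr^2 .$$
Since $\phi(x_0)=f(x_0)\le f(x)+Cr^2$, we obtain $\delta\le Cr^2$. ∎

**Theorem 5.3.** Let LICQ hold at $\bar x\in\Omega$, and let $\alpha\in[\frac12,1)$. The following are equivalent.

- **(a)** The ascent inequality $(A_\alpha)$ holds at $\bar x$.
- **(b)** The descent inequality $(D_\alpha)$ holds at $\bar x$ for every extension of $f$ and every choice of parameters.
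- **(c)** The descent inequality $(D_\alpha)$ holds at $\bar x$ for $f^\kappa$ and $B=bI$, for one choice of $\kappa,\,b,\,\theta-\gamma\ge\kappa_0$.

If $\mathcal I=\emptyset$ and $\alpha=\frac12$, they are also equivalent to the following.

- **(d)** For every extension and every choice of parameters, there are $M>0$, $q\in(0,1)$ and a neighborhood $U$ of $\bar x$ such that all consecutive steps $x_0,\dots,x_k$ in $U$ with $x_0\in\Omega$ satisfy
$$\phi(x_k)-f(\bar x)\le Mq^k\,[f(x_0)-f(\bar x)]_+ .$$

*Proof.* Assume (a). All extensions have the same ascent slope, so we may apply Lemma 5.1 to any of them. For small $\delta$, it gives
$$\phi(x)-f(\bar x)\le[f(x')-f(\bar x)]_++C\delta\le C\delta^{1/(2\alpha)}.$$
For $\delta$ bounded away from zero, $(D_\alpha)$ is trivial near $\bar x$. This proves (b), and (b) contains (c).

Assume (c). When $s(x)$ is small, Lemma 5.2 gives
$$Cs(x)^2\ge\delta\ge a[f(x_0)-f(\bar x)]_+^{2\alpha}\ge a[f(x)-f(\bar x)]_+^{2\alpha}.$$
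For $s(x)$ bounded away from zero, $(A_\alpha)$ is trivial near $\bar x$. This proves (a).

Now let $\mathcal I=\emptyset$ and $\alpha=\frac12$. Iterating (b) gives (d). It remains to deduce (a) from (d).

Split $x=(u,z)$ so that $\Omega$ is locally a $C^2$ graph $z=Z(u)$. Put $h(u)=f(u,Z(u))$. The function $s_h(u)=\operatorname{dist}(0,\bar\partial h(u))$ is comparable to $s(u,Z(u))$. Using a smooth cutoff, choose an extension that equals $h(u)$ near $\bar x$. At the point $x$, use the matrix defined by
$$d^TBd=b'\Big(\|d_u\|^2+\sum_i(\nabla c_i(x)^Td)^2\Big).$$
Then (3.1) gives $d_u=-g/b'$ with $g\in\bar\partial h(u)$ arbitrary, and $\lambda=-b'c(x)$. Fix $\theta=\gamma+1$ and then a large $b'$. By (3.4), small steps near $\bar x$ have unit length. Fix $k$ such that the constants in (d) satisfy $Mq^k\le\frac12$.

Let $(u^0,Z(u^0))$ be near $\bar x$, with $h(u^0)>f(\bar x)$ and $r=s_h(u^0)$ small. Define $u^{j+1}$ as the maximizer of $h-\frac{b'}2\|\cdot-u^j\|^2$ over a fixed small ball. Then $b'(u^{j+1}-u^j)\in\bar\partial h(u^{j+1})$, and the argument for (5.1) gives
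$$s_h(u^{j+1})\le b'\|u^{j+1}-u^j\|\le4s_h(u^j),\qquad0\le h(u^{j+1})-h(u^j)\le8s_h(u^j)^2/b'.$$
There are thus $k$ steps from $(u^k,Z(u^k))$ whose $u$-components are $u^{k-1},\dots,u^0$. They stay in $U$ when $r$ is small, because $\|d\|\le C(\|d_u\|+\|c(x)\|)$ and $\|c(x+d)\|\le C\|d\|^2$. Applying (d), we find
$$h(u^0)-f(\bar x)\le\tfrac12\big(h(u^0)-f(\bar x)+Cr^2\big).$$
This is $(A_{1/2})$. ∎

For equality constraints, (c) concerns $f$ itself. Proposition 4.3 then gives the implications
$$L\text{ has exponent }\alpha\text{ on }K\ \Longrightarrow\ (A_\alpha)\ \Longrightarrow\ f+i_\Omega\text{ has exponent }\alpha\text{ at }\bar x.$$
Section 6 shows that neither can be reversed.

With inequality constraints, the reference to extensions cannot be dropped. For $f=x_1^4-x_2$ on $\{x_2\ge0\}$, the inequality $(D_{1/2})$ holds at the origin because no KKT point is nearby, while $(A_{1/2})$ fails.

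**Corollary 5.4.** If a run accumulates at a point where LICQ and $(A_\alpha)$ hold, it converges with the rate of Theorem 3.4. In particular, for subanalytic data, LICQ and quadratic growth at an accumulation point imply R-linear convergence.

*Proof.* Combine Theorems 3.4 and 5.3 with Proposition 4.2. ∎

### 5.2. Typical runs with affine constraints

The gap between ascent and descent arises at kinks, which form a null set. One might therefore expect the ordinary KL inequality to suffice for almost every starting point. For affine equations, this is true.

**Proposition 5.5.** Let $\mathcal I=\emptyset$ and let the $c_i$ be affine. Suppose that $b>\rho$ on a compact convex set $D$ and that the matrices $B_k$ are fixed in advance. For almost every $x_0\in\Omega$, the following holds. If a run from $x_0$ has all points $x_k$ and $x_k+d_k$ in $\operatorname{int}D$, and $f+i_\Omega$ has KL exponent $\alpha$ at one of its accumulation points, then it converges with the rate of Theorem 3.4.

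*Proof.* Use orthonormal coordinates $u$ on $\Omega$. Let $h$ and $A_k$ be the restrictions of $f$ and $B_k$. Unit steps are accepted, so
$$A_ku_{k+1}=A_ku_k-g_k,\qquad g_k\in\bar\partial h(u_k).$$
For two such steps, (2.1) gives
$$(u_{k+1}-u'_{k+1})^TA_k(u_k-u_k')\ge(b-\rho)\|u_k-u_k'\|^2 .$$
Hence $u_0$ is a Lipschitz function of $u_k$ on the set of possible $k$th iterates. Lipschitz maps preserve null sets. By Rademacher's theorem, for almost every $u_0$ the function $h$ is differentiable at every iterate.

For such a run, $g_k=\nabla h(u_k)\in\partial h(u_k)$ and $\|g_k\|^2\le C\delta_k$. The KL inequality gives $(D_\alpha)$ along the run, which is all that the proof of Theorem 3.4 uses. ∎

### 5.3. Typical runs with a nonlinear constraint

One curved constraint destroys this conclusion. Write $x=(u,y,z)\in\mathbb R^{n-2}\times\mathbb R\times\mathbb R$, and impose
$$c(x)=z+\tfrac12y^2=0 .$$
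LICQ holds at every feasible point. Given upper-$\mathcal C^2$ functions $p\ge h$ of $u$, define
$$f(x)=\tfrac14y^2+\min\{h(u),\ p(u)-c(x)\}.\tag{5.2}$$
On $\Omega$, this equals $\frac14y^2+h(u)$, whatever $p$ is.

We take $B_k=bI$, $\theta\ge2+\gamma$ and $b\ge\theta+1$. The runs constructed below are bounded, so inactive bounds can be added to make $\Omega$ compact, as required in [16].

**Lemma 5.6.** Suppose that
$$0<y<1,\qquad0<c(x)<\frac1{2b},\qquad p(u)-c(x)<h(u).$$
Suppose also that $p$ is $C^2$ near $u$, and that $d_u=-\nabla p(u)/b$ satisfies
$$p(u+d_u)\le p(u)+\nabla p(u)^Td_u+\tfrac b2\|d_u\|^2.$$
Then $f$ is $C^2$ near $x$, the unit step is accepted, and the next point $x_+$ satisfies
$$u_+=u+d_u,\qquad\Big(1-\frac1b\Big)y<y_+<\Big(1-\frac1{4b}\Big)y,\qquad\frac{y^2}{32b^2}<c(x_+)<\frac1{2b}.$$

*Proof.* Near $x$ we have $f=\frac14y^2+p(u)-c$. Solving (3.1) gives the stated $d_u$ and
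$$d_y=-\beta y,\qquad\beta=\frac{1/(2b)+c(x)}{1+y^2},\qquad d_z=\beta y^2-c(x),\qquad\lambda=bd_z-1 .$$
Here $\frac1{4b}<\beta<\frac1b$ and $|\lambda|\le2$. Moreover, $c(x+d)=\frac12d_y^2$. These identities give the asserted bounds.

To test the unit step, bound $f(x+d)$ by the second branch of (5.2). Using (3.3) and concavity of $-c$, we get
$$\phi(x)-\phi(x+d)\ge b\|d\|^2-\tfrac b2\|d_u\|^2-\big(\tfrac14+\tfrac\theta2\big)d_y^2\ge\tfrac b2\|d\|^2.\qquad∎$$

The next theorem shows that even an exceptional choice of Clarke subgradients can become typical, without changing the objective on $\Omega$.

**Theorem 5.7.** Let $\frac\rho2\|\cdot\|^2-h$ be convex with $\rho<b$. Let $\{u_k\}$ be any bounded sequence such that
$$u_{k+1}=u_k-g_k/b,\qquad0\ne g_k\in\bar\partial h(u_k).$$
There are a function $p$ and a nonempty open set of starting points for (5.2) such that every run from this set has $u$-component $u_k$ at each iteration $k\ge1$. The objective is smooth near every iterate.

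*Proof.* Put
$$p_k(u)=h(u_k)+g_k^T(u-u_k)+\tfrac b2\|u-u_k\|^2,\qquad p=\inf_kp_k .$$
The function $p-\frac b2\|\cdot\|^2$ is finite and concave, so $p$ is upper-$\mathcal C^2$. By (2.1),
$$p_k\ge h+\tfrac{b-\rho}2\|\cdot-u_k\|^2,$$
and in particular $p\ge h$.

The values $h(u_k)$ strictly decrease. Hence each $u_k$ has positive distance from $\{u_j:j\ne k\}$, and $p=p_k$ near $u_k$. In that neighborhood, $u-\nabla p(u)/b=u_{k+1}$.

Start from any point with $u$ in this neighborhood of $u_0$, $0<y<1$, $0<c(x)<1/(2b)$ and $p(u)-c(x)<h(u)$. These points form a nonempty open set. By Lemma 5.6, the next iterate has $u$-component $u_1$ and $c>0$. Since $p(u_k)=h(u_k)$ for every $k$, the lemma applies at all later iterations. ∎

This construction uses infinitely many branches adapted to $b$. For our counterexamples, three fixed branches suffice. Write $u=(\xi,\zeta)$ with $\zeta\in\mathbb R$, let $\psi$ be a $C^2$ function of $\xi$, and put

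$$f(x)=\tfrac14y^2+\min\big\{(\zeta-\psi(\xi))^2,\ \ (\zeta+\psi(\xi))^2,\ \ \zeta^2+\psi(\xi)^2-c(x)\big\}.\tag{5.3}$$

This is (5.2) with $h=(|\zeta|-|\psi|)^2$ and $p=\zeta^2+\psi^2$.

**Theorem 5.8.** For the objective (5.3), the following hold.

1. The functions $G=\phi$ and $G=f+i_\Omega$ have minimum value zero. On every bounded subset of their domains, they satisfy the PL inequality $\operatorname{dist}(0,\partial G(x))^2\ge aG(x)$ for some $a>0$.
2. Let $X$ be a compact sublevel set of $\psi^2$, and let $b$ be sufficiently large. Suppose that the starting point lies in the open set defined by
$$\xi\in\operatorname{int}X,\qquad0<y<1,\qquad c(x)<\frac1{2b},\qquad2|\zeta\psi(\xi)|<\min\Big\{c(x),\frac{y^2}{32b^2}\Big\}.\tag{5.4}$$
Then $f$ is $C^2$ near every iterate, $(\zeta_k,y_k,z_k)\to0$ geometrically, and
$$\xi_{k+1}=\xi_k-b^{-1}\nabla(\psi^2)(\xi_k).\tag{5.5}$$

Every $\xi\in\operatorname{int}X$ occurs in the set (5.4).

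*Proof.* We have $\phi\ge\frac14y^2+h+(\theta-1)|c|\ge0$, and $\phi$ vanishes where $\zeta=\psi(\xi)$ and $y=z=0$.

The norm of a regular subgradient is at least the rate of decrease along any unit-speed curve. If $c\ne0$, moving $z$ toward $\Omega$ decreases $\phi$ at rate at least $\theta-1\ge1$. If $c=0$, there are two feasible motions:

- moving $\zeta$ toward the nearer of $\pm\psi(\xi)$ gives the rate $2\sqrt h$;
- moving along the parabola toward $y=0$ gives the rate $|y|/(2\sqrt{1+y^2})$.

This proves the PL inequality for regular subgradients. It passes to limiting subgradients by continuity.

For part 2, choose $b$ so large that every step (5.5) from $X$ satisfies the quadratic upper bound for $\psi^2$ with constant $b$. Such a step does not increase $\psi^2$, and so stays in $X$.

The third branch of (5.3) is the only active one exactly when $2|\zeta\psi(\xi)|<c(x)$. This holds initially. If it holds up to iteration $k-1$, then Lemma 5.6 gives (5.5) and $\zeta_k=(1-2/b)^k\zeta_0$. Hence
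$$2|\zeta_k\psi(\xi_k)|<\Big(1-\frac2b\Big)^k\frac{y_0^2}{32b^2}\le\Big(1-\frac1b\Big)^{2(k-1)}\frac{y_0^2}{32b^2}\le\frac{y_{k-1}^2}{32b^2}<c(x_k).$$
This closes the induction. Lemma 5.6 also gives geometric decay of $y_k$, and therefore of $c(x_k)$ and $z_k$. For the last assertion, take $\zeta=0$. ∎

Thus the merit function always satisfies the PL inequality, while SQP performs gradient descent on the square of an arbitrary smooth function.

## 6. Examples

**Example 6.1 (the potential is too pessimistic).** Minimize $x_1^2-|x_2|^\beta$ subject to $x_2=0$, where $1<\beta<2$ is rational. The objective is semialgebraic, $C^1$ and upper-$\mathcal C^2$. Since $s(x)=2|x_1|$, runs accumulating at the origin converge linearly.

In (4.2) and (4.3), take $x=w=0$ and $u=(0,r)$ with $r>0$. Choose the multiplier to cancel the first block of (4.3). Then
$$L=(\beta-1)r^\beta+\tfrac\sigma2r^2,\qquad\operatorname{dist}(0,\partial L)\le r .$$
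Every KL exponent of $L$ at the origin is therefore at least $1/\beta$, for all $\sigma$ and $l$. This bound tends to one as $\beta\downarrow1$.

The remaining examples use (5.3), so their merit functions satisfy the PL inequality.

**Example 6.2 (sublinear convergence with polynomial branches).** Let $\psi(\xi)=\xi^m$ with an integer $m\ge2$. Then (5.5) reads
$$\xi_{k+1}=\xi_k-(2m/b)\,\xi_k^{2m-1}.$$
From every starting point in (5.4) with $\xi_0\ne0$, the run converges to the origin, a global minimizer, and $\|x_k\|\asymp k^{-1/(2m-2)}$.

The ascent slope predicts this rate exactly. Near the origin, $s\asymp\operatorname{dist}(0,\bar\partial h)+|y|$. The distance is at least $2\sqrt h$ for $\zeta\ne0$, and it equals $2mh^{1-1/(2m)}$ for $\zeta=0$. The best exponent in $(A_\alpha)$ is therefore $\alpha=1-1/(2m)$, for which Theorem 3.4 gives $O(k^{-1/(2m-2)})$.

**Example 6.3 (a nonoptimal limit).** Let $\psi(\xi)=1+\xi^2$. Every run from (5.4) converges to the origin, where $f=1$, although the optimal value is zero. Along the feasible $\zeta$-axis, the objective is $(1-|\zeta|)^2$ and decreases linearly in both directions. The limit is a KKT point in the Clarke sense, but it is not a limiting stationary point of $\phi$ or of $f+i_\Omega$.

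**Example 6.4 (no convergence).** Let $\xi\in\mathbb R^2$ have polar angle $\vartheta$. For $\|\xi\|>1$, put
$$R=\frac1{\|\xi\|-1},\qquad\chi=\vartheta-R,\qquad\psi=\exp(-R/2+\sin\chi),$$
and put $\psi=0$ on the closed unit disc. This function is $C^\infty$, and small sublevel sets of $\psi^2$ are compact. Outside the disc,
$$\nabla(\psi^2)=\psi^2\big(2\cos\chi\,\nabla\vartheta-(1+2\cos\chi)\nabla R\big)\ne0 .$$

Start in (5.4) with $R_0$ large and $\chi_0\in(\pi,2\pi)$, and track the angle continuously. The steps (5.5) have length $O(R^2e^{-R})$, so they do not enter the disc. Since $\psi^2$ decreases, $R_k\ge R_0-4$.

Using $\|\nabla R\|=R^2$, $\nabla R\perp\nabla\vartheta$ and $\nabla^2\chi=O(R^3)$, we obtain
$$\chi_{k+1}-\chi_k=-b^{-1}R_k^4\,\psi(\xi_k)^2\,\big(1+2\cos\chi_k+o(1)\big),$$
where the error is uniformly small for large $R_k$. This increment is small, positive near $\chi=\pi$, and negative near $\chi=2\pi$. Hence $\chi_k\in[\pi,2\pi]$ for all $k$.

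The gradients $\nabla(\psi^2)(\xi_k)$ tend to zero, so $R_k\to\infty$. Thus $\vartheta_k=R_k+\chi_k\to\infty$, with increments tending to zero. From an open set of starting points, the merit values converge to the global minimum while the iterates accumulate on an entire circle.

## 7. Conclusions

Under LICQ, the descent estimates of SQP that depend only on the objective on the feasible set are exactly those given by the ascent inequality. They need no unit steps. The lifted potential can give a much weaker rate, because it responds to the behavior of the objective away from the feasible set. The merit function can promise too much, because infeasible iterates may follow branches that it does not detect on that set.

The equivalence is proved only under LICQ, and its multistep form only for equality constraints. Under the Mangasarian–Fromovitz condition, Proposition 4.3 still gives a sufficient condition, but we do not know an exact one. The failures in Section 6 are stable under changes of the starting point; we do not claim stability under perturbations of the data.
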